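# Limits of Load-Based Helper Objectives in Pareto Optimization under Partition Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Do and Neumann analyzed the Pareto optimization algorithm POMC under dynamic partition matroid constraints, with the solution size as second objective. We ask how much other helper objectives can achieve on monotone submodular functions. We allow all objectives that depend only on the number of selected elements in each block and that keep the empty set in the population. They need not be symmetric, separable or monotone.

Consider a large number $k$ of blocks with common threshold $b\le k^{1/10}$, a ground set of size $n\ge e^{k^3}$, and $n^t$ iterations for a fixed $t\ge3$. With one helper objective, the best approximation ratio is $1/2\pm o(1)$ if $b=o(\log k)$, and $1-1/e-\Theta_t(\sqrt{(\log k)/b})$ if $b\ge\ln k$. With arbitrarily many helper objectives, it is $1-1/e-\Theta(1/\sqrt b)$ for $b\ge800$. The hard instances are coverage functions. The matching guarantees hold after any change, whatever population the change leaves behind.

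## 1 Introduction

Coverage, influence maximization and sensor placement all ask for the maximum of a monotone submodular function. Under a matroid constraint, the best ratio attainable with polynomially many evaluations is $1-1/e$ (Nemhauser and Wolsey 1978; Calinescu et al. 2011). Pareto optimization treats a constraint as an additional objective and evolves a population of trade-offs. It attains $1-1/e$ under a cardinality constraint (Friedrich and Neumann 2015). It has also been analyzed for cost constraints (Qian et al. 2017) and for changing bounds (Roostapour et al. 2019; Wigney and Neumann 2026).

With several constraints, it is less clear what the additional objective should be. Do and Neumann (2020, 2021) study POMC under partition matroids with thresholds $d_1,\dots,d_k$. They discuss two candidates, the total slack and the minimum slack of the constraints, and adopt the first. They prove that the ratio $1-e^{-\bar d/d}$, where $\bar d=\min_i d_i$ and $d=\sum_i d_i$, is restored quickly after a change. For equal thresholds this is about $1/k$. The best published guarantee we know for this type of algorithm under a matroid is $1/2-\varepsilon$ (Qian, Liu and Zhou 2022). In contrast, a greedy algorithm that serves the blocks in rounds achieves $1-1/e-O(1/b)$ when all thresholds equal $b$ (Sun, Zhang and Zhang 2020).

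We show how much of this gap a better dominance relation can close. Our lower bounds cover every relation that compares solutions by value and block loads and keeps the empty set. In the range of parameters given in the abstract, the best ratios are as follows.

| Helper objectives | Threshold | Best ratio |
|---|---|---|
| one | $b=o(\log k)$ | $1/2\pm o(1)$ |
| one | $\ln k\le b\le k^{1/10}$ | $1-1/e-\Theta_t(\sqrt{(\log k)/b})$ |
| any number | $800\le b\le k^{1/10}$ | $1-1/e-\Theta(1/\sqrt b)$ |

Thus, for $b\ge\ln k$, merging $k$ constraints into one objective multiplies the loss by $\Theta_t(\sqrt{\log k})$. For large $b$, even one objective per constraint falls short of the greedy algorithm. We know of no published lower bound that holds for all such objectives.

The main difficulty is that an arbitrary second objective offers no structure to exploit. We give the blocks random weights on many scales and show by counting that it must overcharge most of them. This step is inspired by the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Our instances use independent partitions of a universe, in the spirit of Feige (1998). The guarantees that show tightness adapt known ideas: local search (Fisher, Nemhauser and Wolsey 1978) and the exponential potential of Azar and Gamzu (2012).

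Section 2 defines the problem and the class of algorithms. Section 3 proves the guarantees and then the lower bounds, and Section 4 concludes.

## 2 Problem Formulation and Algorithm

Throughout, $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, $f(\emptyset)=0$ and $|V|=n$. We write $f(v\mid X)=f(X\cup\{v\})-f(X)$.

**Definition 1.** Let $B_1,\dots,B_k$ be a partition of $V$ into blocks with thresholds $d_i\ge1$. The *load vector* of $X$ is $c(X)=(|X\cap B_i|)_{i\le k}$. The set $X$ is *feasible* if $c_i(X)\le d_i$ for all $i$. The problem is to find a feasible set $OPT$ of maximum value. In the dynamic problem, the thresholds change over time.

**Definition 2.** A *load-based dominance relation* is given by a preorder $\trianglelefteq$ on feasible load vectors in which $c\trianglelefteq0$ holds only for $c=0$. We write $X\succeq Y$ if $f(X)\ge f(Y)$ and $c(X)\trianglelefteq c(Y)$. We write $X\succ Y$ if, in addition, $Y\succeq X$ fails. The relation has *second objective* $h$ if $c\trianglelefteq c'$ means $h(c)\le h(c')$.

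The relation may depend on $V$, the blocks and the thresholds, but not on $f$. For equal thresholds, the two candidates of Do and Neumann are $h(c)=\sum_ic_i$ and $h(c)=\max_ic_i$. The coordinatewise order gives one objective per constraint.

### 2.1 POMC algorithm

POMC starts from $P=\{\emptyset\}$ and repeats the following steps.

1. If the thresholds have changed, delete the infeasible members. Then delete members that are weakly dominated by another member under the new relation, one at a time.
2. Choose $X\in P$ uniformly. Flip each bit independently with probability $1/n$ to obtain $Y$.
3. If $Y$ is feasible and no $Z\in P$ satisfies $Z\succ Y$, remove all $Z$ with $Y\succeq Z$ and insert $Y$.

The empty set always stays in $P$, and $P$ has at most one member per equivalence class of $\trianglelefteq$. Between changes, a set that is weakly dominated by some member remains so.

## 3 Runtime Analysis

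### 3.1 Guarantees

**Theorem 1.** *The following hold from any population, and so after any change.*

*(a) With $h(c)=\sum_ic_i$, POMC reaches ratio $1/2-\varepsilon$ in expected time $O(n^2d^2\log(1/\varepsilon))$.*

*(b) Let $\varepsilon\le1/3$ and $\bar d\ge(\ln k)/\varepsilon^2$. There is a second objective with which POMC reaches ratio $1-1/e-3\varepsilon$ in expected time $O(nd^2/\varepsilon^2)$.*

*(c) Let all thresholds equal $b$. With the coordinatewise order, POMC reaches ratio $1-1/e-1/\sqrt b$ in expected time $O(nd\sqrt b\,(b+1)^{2k})$.*

*Proof.* Scale $f$ so that $f(OPT)=1$.

(a) Let $X$ be the best member. Pair the elements of $OPT\setminus X$ with distinct free places or elements of $X\setminus OPT$ in the same block. By submodularity, the gains of these at most $d$ exchanges sum to at least $1-2f(X)$. The best exchange is made with probability $\Omega(1/(dn^2))$, and $O(d\log(1/\varepsilon))$ such steps suffice.

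(b) Put $\lambda=\varepsilon\bar d$, $Q=\lceil d/\varepsilon\rceil$ and $W=(1+2\varepsilon)Q$, and let
$$H(c)=\frac1\lambda\ln\Big(\frac1k\sum_ie^{\lambda c_i/d_i}\Big),\qquad h(c)=\lceil QH(c)\rceil .$$
Then $|P|\le Q+1$. Since $c_i/d_i\le H(c)+\varepsilon$, no block is full when $h(c)<(1-\varepsilon)Q$.

Let $a_i=\lceil Q(H(c+e_i)-H(c))\rceil\ge1$, and let $\pi_i$ be the share of the $i$-th term in the sum defining $H(c)$. Then
$$H(c+e_i)-H(c)\le\pi_i(e^{\lambda/d_i}-1)/\lambda\le(1+\varepsilon)\pi_i/d_i,$$
so $\sum_id_ia_i\le W$.

Suppose that $X\in P$ has $h(c(X))\le j<(1-\varepsilon)Q$ and $1>f(X)\ge1-e^{-j/W}$. The empty set satisfies this with $j=0$. Some $v\in OPT\setminus X$, say in $B_i$, has $f(v\mid X)\ge(a_i/W)(1-f(X))$. Adding it gives a feasible set with second objective at most $j+a_i$ and value at least $1-e^{-(j+a_i)/W}$.

This step has probability at least $1/(en(Q+1))$, and dominance preserves its outcome. After at most $Q$ such steps, the value is at least $1-e^{-(1-\varepsilon)/(1+2\varepsilon)}\ge1-1/e-3\varepsilon$.

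(c) Let $X_c$ be a best member with $c(X_c)\le c$, let $\phi(c)=f(X_c)$, and put $\zeta=1/(2d\sqrt b)$. No value $\phi(c)$ ever decreases. Suppose that $f(X_c\cup\{v\})>\phi(c+e_i)+\zeta$ for some $c$ with $c_i<b$ and some $v\in B_i$. Then $\sum_c\phi(c)$ grows by at least $\zeta$ with probability at least $1/(en(b+1)^k)$. Within the stated expected time we therefore reach a population with no such $c$ and $v$.

Fix that population and consider a walk from $c^0=0$. Each step draws a uniform block and increments its load unless it is full. Let $p_j$ be the probability that a given block is full after $j$ steps, and let $O_j$ be the part of $OPT$ in blocks that are not full. Submodularity gives $\mathbb E f(O_j)\ge1-p_j$ and
$$\mathbb E[\phi(c^{j+1})-\phi(c^j)\mid c^j]\ge\frac{f(O_j)-\phi(c^j)}d-\zeta .$$
Counting the wasted draws of one block shows that
$$\frac1k\sum_{j<d}p_j=\mathbb E\max\{0,\mathrm{Bin}(d,1/k)-b\}\le\frac{\sqrt b}2.$$
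Hence $1-\mathbb E\phi(c^d)\le1/e+1/(2\sqrt b)+d\zeta=1/e+1/\sqrt b$. ∎

### 3.2 Weights and potentials

From now on, $t\ge1$ is a fixed integer and $k$ is sufficiently large in terms of $t$. All blocks have size $n/k$ and threshold $b$, where $b\le k^{1/10}$ and $n\ge e^{k^3}$. We write $\mathcal L=\{0,\dots,b\}^k$.

**Definition 3.** POMC is *held at* $\alpha$ if there is a weighted coverage function with $f(OPT)=1$ for which, with probability at least $1-n^{-1/2}$, no member has value above $\alpha$ during the first $n^t$ iterations.

We fix a sufficiently small absolute constant $\eta\le10^{-6}$ and put $\xi=k^{-1/5}$. Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $k\to\infty$.

For an integer $1\le M\le k^{1/18}$, to be chosen later, let
$$q=k^{1/(25M)},\qquad\theta=\frac{q-1}{20}\ge\frac{\ln k}{500M}\ge k^{-0.1},\qquad\rho=\frac{k^{-0.8}}{Mb}.$$
Put $n_1=\lceil k^{0.9}\rceil$ and $n_{s+1}=\lceil qn_s\rceil$ for $s<M$. These numbers sum to at most $Mq^M(n_1+M)\le k$. Enlarge $n_M$ so that they sum to $k$.

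An *assignment* $\sigma$ divides the blocks into groups of sizes $n_1,\dots,n_M$. Block $i$ gets *mass* $\mu_i=1/(Mn_{\sigma(i)})$, and each of its elements gets *weight* $w_i=\mu_i/b$. The masses sum to $1$ and lie in $[1/(Mk),\,k^{-0.9}/M]$. Weights in different groups differ by a factor of at least $q$.

Let $\|c\|=\sum_iw_i|c_i|$. The *load distribution* of $c\in\mathcal L$ gives each $\ell\in\{0,\dots,b\}$ the total mass of the blocks with load $\ell$. Its mean is $b\|c\|$.

**Definition 4.** A *potential* is a function $G(c)=g(\|c\|)-\Phi(c)$ of the following form.

- For some $\varepsilon\in[10\xi,\eta]$, either $g(x)=(\frac12+\varepsilon)\sqrt x$ or $g(x)=1-e^{-(1+\varepsilon)x}$.
- $\Phi\ge0$ is a function of the load distribution alone and vanishes when $\|c\|\le1/20$. It changes by at most $\eta mj/b$ when mass $m$ is shifted by $j$ loads.

Both choices of $g$ satisfy $g'\ge1/4$, $g''\le-1/8$ and $g(x)\le\sqrt x$ on $(0,1]$. They satisfy $g'\ge1-g+\xi$ on $(0,1/20]$. On $[1/51,1]$ they satisfy $g'\le1.9$ and $|g''|=O(1)$.

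We have $|\Phi(c)-\Phi(c')|\le\eta\|c-c'\|$. Shifting mass $m$ up by $j$ loads raises $G$ by at least $mj/(5b)$, so $G$ is increasing. Taylor's formula gives $g(x)\ge xg'(x)+x^2/16$, and therefore
$$G(c)/\|c\|\ge g'(\|c\|)+1/1000\qquad\text{if }\|c\|\ge1/50. \tag{1}$$

### 3.3 Every second objective overcharges most blocks

Fix a potential $G$ and a second objective $h$. The *regret* of a load vector is
$$\operatorname{reg}(c')=\max\{G(c''):h(c'')\le h(c')\}-G(c').$$
Block $i$ is *critical for* $c$ if some $c'\in\mathcal L$, called a *witness*, satisfies
$$c'_i>c_i,\qquad\|c'-c\|\le\rho,\qquad\operatorname{reg}(c')\le\theta w_i.$$
Informally, $h$ charges a fair price for raising the load of a critical block.

The *profile* of $c$ records how many blocks of each group have each load. It determines $\|c\|$ and $G(c)$. Fix a linear order on $\mathcal L$ that refines the order by $h$. The first vector with a given profile is its *representative*. The maximum in the definition of regret is attained at a representative.

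**Lemma 1.** *There is an assignment such that, for every representative $c$ with $\|c\|\ge1/50$ and every $\ell$, the blocks that are critical for $c$ and have load $\ell$ in $c$ have total mass less than $2/M$.*

*Proof.* Choose $\sigma$ uniformly. Fix a load $\ell$ and a profile of norm at least $1/50$. Let $c$ be its representative under $\sigma$, and let $E$ be the set of critical blocks of load $\ell$. Fix one witness for each block in $E$.

On the ball $\|c'-c\|\le2\rho$ we have $|G(c')-G(c)|\le4\rho$. Divide this range into at most $9k^{0.3}$ intervals of length $\theta/(Mbk)$. For each interval, take the first vector of the ball whose potential lies in it, if there is one. Call these the *net vectors*. Every $c'$ in the ball has a net vector $c''$ with
$$h(c'')\le h(c'),\qquad G(c'')\ge G(c')-\theta\min_iw_i. \tag{2}$$

Let $N=\lceil k^{0.3}\rceil$. Draw $s\in\{1,\dots,M\}^N$ uniformly. Then draw a tuple $I=(i_1,\dots,i_N)$, where $i_j$ is uniform among the blocks of group $s_j$ not yet drawn. Call $(\sigma,I)$ *clean* if

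- all blocks of $I$ lie in $E$,
- the witness of each $i\in I$ agrees with $c$ on $I\setminus\{i\}$, and
- all net vectors agree with $c$ on $I$.

*A large $E$ gives many clean tuples.* Fix $\sigma$ with $\mu(E)\ge2/M$. Each witness or net vector differs from $c$ on blocks of mass at most $2b\rho\le k^{-0.8}\mu(E)$. So $N$ independent samples from $\mu$ conditioned on $E$ are distinct and clean with probability at least $1-(N^2+9Nk^{0.3})k^{-0.8}\ge1/2$. Our experiment gives each tuple of distinct blocks probability at least $\prod_j\mu_{i_j}$. Thus
$$\Pr[\text{clean}]\ge\tfrac12(2/M)^N\Pr[\mu(E)\ge2/M]. \tag{3}$$

*A clean pair is determined by $I$ and the assignment outside $I$.* Suppose that $(\sigma,I)$ and $(\tilde\sigma,I)$ are clean and that $\sigma\neq\tilde\sigma$ agree outside $I$. A vector that is constant on $I$ has the same profile under both assignments. Both representatives equal $\ell$ on $I$, so they are the same vector $c$.

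Take $i\in I$ on which the assignments differ. By symmetry, assume $\tilde w_i\ge qw_i$. Let $c'$ be the witness of $i$ under $\sigma$. Passing from $\sigma$ to $\tilde\sigma$ shifts mass $\tilde\mu_i-\mu_i$ in the load distribution of $c'$ from $\ell$ up to $c'_i$. Hence
$$\tilde G(c')\ge G(c')+(q-1)w_i/5=G(c')+4\theta w_i.$$
Under $\tilde\sigma$, the distance from $c'$ to $c$ is at most $\rho+\tilde\mu_i\le2\rho$. So (2) gives a net vector $c''$ of $\tilde\sigma$ with $h(c'')\le h(c')$ and $\tilde G(c'')\ge G(c')+3\theta w_i$. This vector is constant on $I$, so $G(c'')=\tilde G(c'')$. Then $c'$ has regret at least $3\theta w_i$ under $\sigma$, a contradiction.

*Counting.* Given $s$, the pair $(\sigma,I)$ is uniform among the compatible pairs. It can therefore be generated from $s$ and an independent uniform ordering of the blocks. The first $N$ blocks form $I$ and receive the groups $s$, and the others fill the remaining places in order.

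Fix the ordering. The assignment outside $I$ then depends only on how often each group occurs in $s$, which leaves at most $(N+1)^M$ possibilities. For each of them, at most one $s$ gives a clean pair. So $\Pr[\text{clean}]\le(N+1)^MM^{-N}$, and (3) yields
$$\Pr[\mu(E)\ge2/M]\le2(N+1)^M2^{-N}.$$
There are at most $(b+1)(k+1)^{M(b+1)}=2^{o(N)}$ choices of load and profile. A union bound finishes the proof. ∎

### 3.4 Hard instances

We now turn a potential into a coverage function. There are two settings.

- **Setting I.** A second objective $h$ is given, and the assignment comes from Lemma 1. The family $\mathcal C$ consists of the nonzero representatives.
- **Setting II.** An arbitrary load-based relation is given. We take $M=1$ and $\mathcal C=\mathcal L\setminus\{0\}$, and we define $\operatorname{reg}\equiv0$.

**Definition 5.** A *trap* consists of numbers $m_i=m_i(c)\in[0,1]$ for all $c\in\mathcal C$ and $i\le k$. Writing $x=\|c\|$, they must satisfy the following.

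- **(T1)** $\sum_i\mu_im_i=1-G(c)$ and $m_i\le1-g(x)+\eta$. If $x\le1/20$, then $m_i=1-g(x)$ for all $i$.
- **(T2)** If $x\ge1/50$, then $m_i\le G(c)/x-\xi$.
- **(T3)** Let $x\ge1/50$ and $j\in\mathbb Z_{\ge0}^k$ with $\sum_ij_i\le t$. Let $c'\in\mathcal L$ satisfy $\|c'-c\|\le\rho$, and $c'_i\ge c_i+j_i$ whenever $j_i>0$. Then
$$G(c+j)-G(c)+\operatorname{reg}(c')\ge\sum_iw_ij_i(m_i+\xi).$$

For $c,j,c'$ as in (T3) in Setting I, considering the heaviest non-critical block with $j_i>0$ gives
$$\operatorname{reg}(c')\ge\frac\theta t\sum_{i\text{ not critical}}w_ij_i. \tag{4}$$

Given a trap, take the following independent random variables:

- a block $i^*$ with distribution $\mu$;
- a uniform $\zeta\in[0,1]$ and a uniform $J\in\{1,\dots,b\}$;
- for each $c\in\mathcal C$, a *type* $U_c$, equal to $(c,i,\ell)$ with probability $w_i/\|c\|$ for every $i$ and $1\le\ell\le c_i$.

Let $R_c$ be the event $\zeta\le1-m_{i^*}(c)$. By (T1), it has probability $G(c)$.

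Block $B_i$ contains $b$ *good* elements, and the $\ell$-th of them covers the event $\{i^*=i,\ J=\ell\}$. Its other elements are *decoys*, divided as evenly as possible among the types $(c,i,\ell)$. Such types exist because $(b,\dots,b)\in\mathcal C$. A decoy of type $(c,i,\ell)$ covers $R_c\cap\{U_c=(c,i,\ell)\}$.

Let $f(X)$ be the probability of the union of the events covered by $X$. The good elements form a feasible set of value $1$. A *decoy set for* $c$ contains one decoy of each type of $c$. It has load vector $c$ and value $G(c)$.

**Lemma 2.** *Let $Y$ be feasible. If $Y$ has no good element, then $f(Y)\le G(c(Y))$. If it has between $1$ and $t$ good elements, then $f(Y)<G(c(Y))+\operatorname{reg}(c(Y))$.*

*Proof.* Let $A$ be the set of decoys in $Y$, and let $x$ be its weight. Let $r\le tk^{-0.9}/(Mb)$ be the weight of the good elements in $Y$, so $\sqrt r=o(\xi)$. Write $x_c=\|c\|$.

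Say that $c\in\mathcal C$ is *hit* if $A$ contains a decoy of type $U_c$. These events are independent; call their probabilities $\alpha_c$. Let $Z$ and $T$ be the maximum and the sum of $x_c$ over the hit vectors, both $0$ if there are none. Then $\mathbb ET=\sum_c\alpha_cx_c\le x$. Put
$$S=\sum_{c:\,x_c>1/20}\alpha_c\le20x,\qquad\Delta=\mathbb E[T-Z]+\mathbb E[(Z-x)^2].$$

Let $\bar R_c$ be the event $\zeta\le g(x_c)$. By (T1), $R_c=\bar R_c$ when $x_c\le1/20$. In general, both $\bar R_c\setminus R_c$ and $R_c\setminus\bar R_c$ have probability at most $\eta$. Thus $f(A)\le\mathbb Eg(Z)+\eta S$. For $x>0$ we have $g(Z)\le g(x)+g'(x)(Z-x)-(Z-x)^2/16$, and so
$$f(A)\le g(x)-\Delta/16+\eta S. \tag{5}$$
This also holds for $x=0$. Applied to a subset of $A$ of weight $a$, it bounds the value of that subset by $2\sqrt a$.

*Step 1: light solutions.* Let $x\le1/40$. Then $S\le1/2$ and $\Pr[Z>1/20]\ge1-e^{-S}\ge S/2$. Hence $\Delta\ge S/3200$, and (5) gives $f(A)\le g(x)-\eta S$.

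The decoys in $A$ with $x_c\le1/20$ cover an event of probability at least $f(A)-S$, and this event is independent of $(i^*,J)$. Therefore
$$f(Y)\le f(A)+r(1-f(A)+S)\le g(x)+r(1-g(x)).$$
On the other hand, $x+r\le1/20$, so
$$G(c(Y))=g(x+r)\ge g(x)+r(1-g(x)-\sqrt r+\xi).$$
Both claims follow.

*Step 2: a competitive solution is close to one decoy set.* Now let $x>1/40$. We may assume $f(Y)\ge G(c(Y))$, and then
$$f(A)\ge G(c(A))-r. \tag{6}$$
Together with (5), this gives $\Delta=O(\eta)$.

Consider the vectors with $x_c\ge1/80$. If none is hit, then $|Z-x|\ge1/80$. If two are hit, then $T-Z\ge1/80$. Both events thus have probability $O(\eta)$.

Among these vectors, let $\pi_c$ be the probability that only $c$ is hit. For $c\ne v$, independence gives
$$\pi_c\pi_v=\Pr[\text{none is hit}]\cdot\Pr[\text{exactly }c\text{ and }v\text{ are hit}].$$
Hence $\max_c\pi_c\ge\sum_c\pi_c^2\ge(\sum_c\pi_c)^2-O(\eta)\ge1-O(\eta)$. Fix a maximizing $c$. Then $\alpha_c\ge1-O(\eta)$ and $|x_c-x|=O(\sqrt\eta)$. In particular, $x_c\ge1/50$.

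Let $A^0\subseteq A$ contain one decoy of each type of $c$ that occurs in $A$. Let $z=(1-\alpha_c)x_c$ be the weight of the missing types, and let $a$ be the weight of $A\setminus A^0$. Then $a+z=O(\sqrt\eta)$.

*Step 3: the distance is $O(r)$.* Put $\nu=G(c)/x_c$ and $p=g'(x_c)$. We have $f(A^0)=G(c)-\nu z$. An outcome covered by $A$ but not by $A^0$ is covered by a decoy of some $v\ne c$. Moreover, in that outcome either $c$ is not hit or $R_c$ fails.

By independence, the first case has probability at most $(1-\alpha_c)\cdot2\sqrt a\le100z\sqrt a$. The second has probability at most $\sum_{v\ne c}\alpha_v\Pr[R_v\setminus R_c]$. If $x_v\le1/100$, then $R_v\subseteq R_c$ by (T1). Otherwise,
$$\Pr[R_v\setminus R_c]\le p\max\{0,x_v-x_c\}+2\eta\le x_v\big((1-x_c)p+200\eta\big)\le x_v\big(p-\tfrac1{300}\big).$$
It follows that
$$f(A)\le G(c)-(\nu-100\sqrt a)z+\big(p-\tfrac1{300}\big)a. \tag{7}$$

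Since $\eta$ is small, $100\sqrt a\le1/4000$. For the same reason, all $c',c''$ within distance $a+z+r$ of $c$ satisfy
$$\big|G(c'')-G(c')-p(\|c''\|-\|c'\|)\big|\le\|c''-c'\|/4000. \tag{8}$$
Now (1), (7) and (8) give $G(c(A))-f(A)\ge(a+z)/2000$. By (6), $a+z\le2000r$. If $r=0$, then $Y$ is a decoy set for $c$, which proves the first claim.

*Step 4: good elements do not pay.* Let $r>0$. Let $r_i$ and $z_i$ be the parts of $r$ and $z$ in block $i$. Put $u_i=\min\{r_i,z_i\}$, $u=\sum_iu_i$ and $j_i=(r_i-u_i)/w_i$. Since $\|c(Y)-c\|\le2001r\le\rho$, condition (T3) applies to $j$ and $c'=c(Y)$.

The vector $c(Y)$ arises from $c+j$ by removing weight $z-u$ and adding weight $a$. By (1) and (8),
$$G(c(Y))\ge G(c+j)-\nu(z-u)+\big(p-\tfrac1{300}\big)a.$$
A good element of block $i$ adds $w_i(1-\alpha_c(1-m_i))\le w_i(m_i+50z)$ to $A^0$. By submodularity and (7),
$$f(Y)\le G(c)-\nu z+\big(p-\tfrac1{300}\big)a+\sum_ir_im_i+O(r^{3/2}).$$
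Subtracting, and applying (T3) and then (T2), we obtain
$$G(c(Y))+\operatorname{reg}(c(Y))-f(Y)\ge\xi(r-u)+\sum_iu_i(\nu-m_i)-O(r^{3/2})\ge\xi r-O(r^{3/2})>0.\qquad∎$$

Decoys are plentiful and good elements are rare. POMC therefore finds the decoy sets first, and Lemma 2 then keeps the good elements out.

**Lemma 3.** *In either setting, if a trap exists, then POMC is held at $G(b,\dots,b)$.*

*Proof.* Call the population *settled* if it weakly dominates a decoy set for every $c\in\mathcal C$. Once settled, it stays so.

Each type has at least $n/(2d(b+1)^k)$ copies, and $|P|\le(b+1)^k$. For a given $c$, an iteration therefore turns the empty set into a decoy set for $c$ with probability at least
$$e^{-1}(b+1)^{-k}\big(2d(b+1)^k\big)^{-d}=e^{-o(k^3)}.$$
The expected number of unsettled iterations is thus $n^{o(1)}$. Each iteration flips a good bit with probability at most $d/n$, independently of the past. So the probability that some unsettled iteration does so is at most $n^{-1+o(1)}$.

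The probability that one of the first $n^t$ iterations flips more than $t$ good bits is at most $n^t(d/n)^{t+1}=n^{-1+o(1)}$.

Suppose that neither event occurs. We show by induction that no member contains a good element. An offspring $Y$ with good elements then has at most $t$ of them and meets a settled population. Some decoy set $A$ has $c(A)\trianglelefteq c(Y)$ and value $G(c(Y))+\operatorname{reg}(c(Y))$. By Lemma 2, $A\succ Y$, so $Y$ is rejected. The first claim of Lemma 2 now bounds all values in the population. ∎

### 3.5 Lower bounds

It remains to construct traps. When $b$ is small, the critical blocks have so little mass that the decoys can cover them completely.

**Theorem 2.** *For every second objective, POMC is held at*
$$\frac12+O\Big(\frac{b\ln(2t)}{\ln k}\Big).$$

*Proof.* Use Setting I with $M=\lfloor\ln k/(25\ln(21t))\rfloor$, so that $\theta\ge t$. Put $\varepsilon=2b/M$. If $\varepsilon>\eta$, the claim is trivial for a suitable implied constant. Otherwise take $g(x)=(\frac12+\varepsilon)\sqrt x$ and $\Phi=0$.

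Let $c\in\mathcal C$ and $x=\|c\|$. If $x\le1/20$, set $m_i=1-g(x)$. If $x>1/20$, the critical blocks have mass $\beta\le\varepsilon$ by Lemma 1, since full blocks are never critical. Set $m_i=0$ on them and $m_i=(1-g(x))/(1-\beta)$ elsewhere. As $\beta\le g(x)$, we have $m_i\le1-g(x)+\beta\le1$, and (T1) holds.

Condition (T2) follows from
$$g(x)+g(x)/x=(\tfrac12+\varepsilon)(\sqrt x+1/\sqrt x)\ge1+2\varepsilon.$$
For (T3) with $x\le1/20$, note that $g'\ge1.1$ on $[x,x+\|j\|]$. For $x>1/20$, we have $G(c+j)-G(c)\ge\|j\|/4\ge\xi\|j\|$, and (4) gives $\operatorname{reg}(c')\ge\sum_iw_ij_im_i$. Lemma 3 now applies with $G(b,\dots,b)=1/2+\varepsilon$. ∎

For larger $b$, we lower the potential near the vectors whose loads are almost equal. There, most of the mass lies on few load values. For a width $1\le L\le b$, put
$$\delta=\eta/10,\qquad\kappa=\delta L/b,\qquad\varepsilon=\kappa/8,\qquad g(x)=1-e^{-(1+\varepsilon)x}.$$
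With $\psi(u)=\sqrt{1+u^2}-1$, define
$$u_i=\frac{c_i-b\|c\|}L,\qquad s(c)=\sum_i\mu_i\psi(u_i),\qquad y(c)=\max\{0,\|c\|-\tfrac12-s(c)\},\qquad\Phi(c)=\tfrac\kappa2y(c)^2 .$$

Since $|\psi'|\le1$ and $y\le1/2$, shifting mass $m$ by $j$ loads changes $\Phi$ by at most $\frac\kappa2(1+2b/L)\,mj/b\le\eta mj/b$. So this defines a potential, and
$$G(b,\dots,b)=1-e^{-1-\varepsilon}-\kappa/8\le1-1/e-\kappa/16. \tag{9}$$
Call block $i$ *central* if $|u_i|\le2$. If $y(c)>0$, then $s(c)<1/2$, and the central blocks have mass at least $1/2$.

**Lemma 4.** *Suppose that each $c\in\mathcal C$ with $y(c)>0$ has a set $F$ of central blocks of mass at least $1/4$. A trap exists in each of the following cases:*

*(i) $L^2\le b/800$;*

*(ii) we are in Setting I, no block of $F$ is critical for $c$, and $\theta/t\ge5\kappa$.*

*Proof.* Fix $c$, and write $x=\|c\|$, $y=y(c)$ and $\chi_i=\psi'(u_i)-\sum_l\mu_l\psi'(u_l)$. If $y=0$, set $m_i=1-g(x)$. Otherwise set
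$$m_i=1-g(x)-\kappa y+\delta y\chi_i+\mathbf 1[i\in F]\,\frac{\kappa(y+y^2/2)}{\mu(F)}.$$
The last term is at most $5\kappa y$. The $\mu$-average of the $m_i$ is $1-G(c)$, and $|m_i-(1-g(x))|\le4\delta$. When $y>0$, we have $g(x)\in[0.39,0.64]$, so $m_i\in[0,1]$. This proves (T1). Condition (T2) follows from (1) and $m_i\le g'(x)+\eta$.

For (T3), passing from $c$ to $c+j$ increases $u_i$ by $(j_i-b\|j\|)/L$, where $b\|j\|\le1/2$. The convex function $\psi$ lies above its tangent at $u_i$.

For a central block with $j_i\ge1$, we can say more. We have $\psi''\ge1/20$ on $[-2.5,2.5]$, so at displacement $1/(2L)$ the function exceeds its tangent by at least $1/(160L^2)$. The actual displacement is at least $j_i/(2L)$, so by convexity the excess is at least $j_i/(160L^2)$. Therefore
$$s(c+j)-s(c)\ge\frac bL\sum_iw_ij_i\Big(\chi_i+\frac{\mathbf 1[i\text{ central}]}{160L}\Big).$$

The function $\frac12\max\{0,\cdot\}^2$ has a $1$-Lipschitz derivative, and its argument in $\Phi$ changes by $O(b\|j\|)$. The second-order errors in $\Phi$ and $g$ are thus $O(b^2\|j\|^2)=o(\xi\|j\|)$. We obtain
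$$G(c+j)-G(c)\ge\sum_iw_ij_i\Big(g'(x)-\kappa y+\delta y\chi_i+\frac{\delta y\,\mathbf 1[i\text{ central}]}{160L}-\xi\Big).$$
Here $g'(x)=(1+\varepsilon)(1-g(x))\ge1-g(x)+2\xi$. This accounts for all of $m_i+\xi$ except the last term of $m_i$. In case (i), that term is covered by $\delta y/(160L)\ge5\kappa y$. In case (ii), it is covered by the regret, through (4). ∎

**Theorem 3.** *If $b\ge\ln k$, then for every second objective POMC is held at*
$$1-\frac1e-\Omega\Big(\sqrt{\frac{\ln k}{tb}}\Big).$$

*Proof.* Use Setting I with $M=\lceil\sqrt{b(\ln k)/t}\,\rceil$ and $L=M/40$. For large $k$ we have $M\le k^{1/18}$ and $1\le L\le b$.

Let $y(c)>0$. The central blocks take at most $4L+1\le5L$ different loads. By Lemma 1, the critical ones among them have mass at most $10L/M=1/4$. Let $F$ consist of the other central blocks. Since $M^2\le4b(\ln k)/t$,
$$\frac\theta t\ge\frac{\ln k}{500tM}\ge\frac M{2000b}\ge5\kappa .$$
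Lemma 4(ii), Lemma 3 and (9) give the claim, as $\kappa=\delta M/(40b)$. ∎

**Theorem 4.** *If $b\ge800$, then for every load-based dominance relation POMC is held at*
$$1-\frac1e-\Omega\Big(\frac1{\sqrt b}\Big).$$

*Proof.* Use Setting II with $L=\sqrt{b/800}$, and let $F$ be the set of central blocks. Apply Lemma 4(i), Lemma 3 and (9), with $\kappa=\delta/\sqrt{800b}$. ∎

The function in Theorem 4 does not depend on the relation. Its bound on the values also survives any sequence of at most $n^{1/4}$ changes that keep all thresholds in $[1,b]$. Indeed, call a population settled when it weakly dominates all currently feasible decoy sets. Each change adds $n^{o(1)}$ unsettled iterations in expectation, and the rest of the proof of Lemma 3 is unchanged.

In our range of parameters, the expected times in Theorem 1 are at most $n^{2+o(1)}$, taking $\varepsilon=1/k$ in part (a) and $\varepsilon=\sqrt{(\ln k)/b}$ in part (b). If the latter exceeds $1/3$, the claimed ratio is trivial. By Markov's inequality, the guarantees are met within $n^3$ iterations with probability $1-o(1)$. For every fixed $t\ge3$, parts (a), (b) and (c) thus match Theorems 2, 3 and 4, which gives the three rows of the table.

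## 4 Conclusions

We have determined, up to constant factors in the loss, how far load-based objectives that retain the empty set can improve POMC for many blocks with a common threshold $b\le k^{1/10}$. No single such objective beats the local search ratio $1/2$ by a constant when $b=o(\log k)$. For $b\ge\ln k$, a soft maximum of the loads has the smallest possible order of loss. A separate objective for each constraint removes the factor $\sqrt{\log k}$, at the price of a population that may be exponential in $k$. For $b\ge800$, no load-based relation improves on that order.

Our lower bounds concern standard bit mutation, and they use ground sets that are exponentially large in $k$. It remains open whether they hold when $n$ is polynomial in $k$, and whether the dependence on $t$ in Theorem 3 can be removed.
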